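# Three Rules Settle, Four Can Oscillate: Convergence of Multi-Round Human–AI Collaboration

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-round human–AI collaboration, the user specifies rules that say when the AI's prediction set must contain the truth, and the AI tunes one threshold per rule online. This controls long-run violation rates, but not the risk borne by a particular conversation. We ask whether that risk also comes down to its target when conversations are i.i.d. and step sizes decay. With one round it does, by convexity. With several rounds, we show that the answer depends on the number of rules. Suppose that the thresholds of active rules are added, and that the displayed sets do not alter the rest of the dialogue. With at most three rules, the thresholds almost surely approach calibration, for all rules and all score distributions of bounded density. With four they can oscillate forever, and a rule with an arbitrarily small target can be violated with probability above an absolute constant on a positive fraction of days. Replacing the sum by a maximum restores convergence for any number of rules and keeps the distribution-free guarantee. If the human reacts to the displayed sets, two rules can already oscillate.

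## 1 Introduction

A physician who consults an AI system cares about the conversation she is having today. A promise that the system rarely drops a correct diagnosis, averaged over its whole deployment, is worth less to her if the failures are concentrated in recurring bad periods.

Noorani, Kiyani, Hassani and Pappas [1] recently introduced a framework that makes such promises for multi-round dialogue. The user expresses counterfactual harm and complementarity as rules on the transcript. Each rule has a threshold, the thresholds of the active rules are added, and a threshold rises whenever its rule is violated. Their algorithm enforces two rules. They describe four, and their proof extends to any number. We ask: *in an environment that never changes, do these thresholds settle?*

In a single round, the update is stochastic gradient descent on a convex function. Over several rounds, one rule's threshold can protect a second rule without the reverse being true. The update is then no longer a gradient method. We make three contributions.

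*(i) Convergence with three rules.* In Section 5, we prove convergence for any three rules in i.i.d. conversations whose course does not depend on the displayed sets. The mean dynamics can expand lengths, but never expand a certain area.

*(ii) Matching counterexamples.* In Section 6, we show that convergence fails with four rules and two rounds. It also fails for the two rules used in the experiments of [1], once the human reacts to the sets. With many rules, even computing calibrated thresholds is PPAD-hard.

*(iii) A construction for any number of rules.* We show that using the largest active threshold, in place of the sum, gives convergence in the setting of (i) for any number of rules.

## 2 Related Works

**Collaborative Prediction Sets.** The single-round framework is due to [2], and the rules and errors studied here to [1]. The online guarantees of both papers concern time averages. Neither addresses convergence of the thresholds.

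**Convergence in Online Conformal Prediction.** Online threshold updates go back to Gibbs and Candès [3]. Angelopoulos, Barber and Bates [4] proved that a single threshold with decaying steps has both an adversarial long-run guarantee and almost sure convergence on i.i.d. data. We seek the same pair of guarantees. Gui, Barber and Ma [5] quantify the tension between the two for one coverage constraint. Additive thresholds for overlapping groups are studied in [6, 7], where the update descends a convex pinball loss. Our problem has no such loss. Taking the largest of several separately calibrated thresholds appears in [8]; our thresholds are calibrated jointly, on the errors of the displayed sets. That reactions to a predictor can prevent convergence is familiar from performative prediction [9].

**Competitive and Area-Contracting Dynamics.** Our mean dynamics are competitive in the sense of Hirsch [10], from whom we take the idea of placing invariant sets on unordered Lipschitz surfaces. Competition alone does not prevent cycling in three dimensions [11]. Excluding cycles by contraction of area is due to Smith, Muldowney and Li [12–14]; see also [15]. Their convergence theorems concern deterministic trajectories of smooth, strictly contracting systems. Here the field is only Lipschitz, it is reflected at a boundary, area may be preserved, and the iterates are noisy. Our proof handles these features directly, starting from the ODE method [16].

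## 3 Background: Rule-Based Collaborative Prediction Sets

We recall the protocol of [1]. On day $t$, a problem with unknown answer $y_t$ is discussed for $N_t$ rounds. In round $r$, the human sends a message and a set $H_{t,r}$, and the AI replies with a message and a set $C_{t,r}$. The answer is revealed at the end of the day.

A *rule* is a function $R(y,H_{1:N},r)\in\{0,1\}$. Its *online activation* is $\bar R(y,H_{1:r})=R(y,H_{1:r},r)$. As in [1], we assume throughout that $R\le\bar R$. A rule is *triggered* when $R=1$ and *active* when $\bar R=1$. Its error on day $t$ is

$$\max_{r\le N_t}\ R(y_t,H_{t,1:N_t},r)\,\mathbf 1\{y_t\notin C_{t,r}\}.$$

Given a score $s_{t,r}(y)\in[0,1]$ computed from the transcript, the AI includes $y$ when $s_{t,r}(y)\le\tau_t\bar R^{\rm CH}+\lambda_t\bar R^{\rm Comp}$. The experiments of [1] use

$$R^{\rm CH}=\mathbf 1\{y\in H_r\},\qquad R^{\rm Comp}=\mathbf 1\{y\notin H_r,\ r=N\}.\tag{1}$$

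## 4 Problem Formulation: Calibration of Individual Conversations

### 4.1 Several Rules

Fix rules $R^1,\dots,R^K$ and targets $\varepsilon\in(0,1)^K$. Let $E_t\in\{0,1\}^K$ be the vector of errors on day $t$. For thresholds $\theta$ and a set $A\subseteq[K]$, define

$$\theta(A)=\sum_{j\in A}\theta_j\quad\text{(sum construction)},\qquad\text{or}\qquad\theta(A)=\max_{j\in A}\theta_j\quad\text{(max construction)},$$

with $\theta(\emptyset)=0$. The AI displays

$$C_{t,r}=\Big\{y:\ s_{t,r}(y)\le\theta_t\big(\{k:\bar R^k(y,H_{t,1:r})=1\}\big)\Big\}.$$

For $K=2$, the sum construction is that of [1].

### 4.2 Stationary Conversations

The environment is *stationary* if the law of $E_t$ given the past is a fixed function of $\theta_t$. We write $e(\theta_t)$ for its mean. Thus $e_k(\theta_t)$ is the probability that the user who arrives on day $t$ suffers a violation of rule $k$.

Thresholds are *calibrated* if every rule is met and every positive threshold belongs to a rule that is met exactly:

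$$\Theta^*=\{\theta\ge0:\ e_k(\theta)\le\varepsilon_k\text{ for all }k,\text{ with equality if }\theta_k>0\}.$$

For the true label in round $r$, let $s_r$ be its score, $A_r$ its set of active rules, and $B_r\subseteq A_r$ its set of triggered rules.

**Assumption 4.1 (Exogenous conversations).** The record $(N,(s_r,A_r,B_r)_{r\le N})$ is drawn afresh each day from a fixed law that does not depend on the thresholds. The expected number of rounds with $s_r\in I$ is at most a constant times the length of $I$, for every interval $I$.

The human may respond to the AI's text in any way, choose when to stop, and use the sets in her final decision. The assumption excludes an effect of the sets on the rest of the dialogue. It gives

$$e_k(\theta)=\mathbb P\big(\exists r:\ k\in B_r,\ s_r>\theta(A_r)\big).\tag{2}$$

**Remark 4.1.** If $N=1$, then $B_1=A_1$. For the sum construction, $\varepsilon-e(\theta)$ is then the gradient of the convex function $\mathbb E(s_1-\theta(A_1))^++\varepsilon\cdot\theta$. The failures below therefore need a second round.

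## 5 Algorithm and Guarantees

We use the update of [1] with the step sizes of [4], since even one threshold fails to converge with a constant step. Starting from $\theta_1=0$, with $\eta\in(0,1]$ and $\gamma\in(1/2,1)$, set coordinatewise

$$\boxed{\ \theta_{t+1}=\max\{0,\ \theta_t+\eta_t(E_t-\varepsilon)\},\qquad\eta_t=\eta t^{-\gamma}.\ }$$

The arguments of [1, 4] give the long-run guarantee for both constructions.

**Proposition 5.1.** For every sequence of conversations, every $k$ and every $T$,

$$\frac1T\sum_{t\le T}E_{t,k}\le\varepsilon_k+\frac{2}{\eta T^{1-\gamma}}.$$

Our main result concerns individual days.

**Theorem 5.2 (Three rules settle).** Under Assumption 4.1, with the sum construction and $K\le3$, almost surely $\operatorname{dist}(\theta_t,\Theta^*)\to0$. In particular, $\limsup_te_k(\theta_t)\le\varepsilon_k$ for every $k$.

No lower bound on the density is assumed, and $\Theta^*$ may be disconnected (Proposition 6.2).

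The number three arises as follows. A rule's own threshold is active whenever that rule is triggered. Hence $M=-De$ satisfies

$$0\le M_{kj}\le M_{kk}\quad\text{for all }j,k.\tag{3}$$

In three dimensions, the normal vector $n$ of a surface element carried by the mean dynamics obeys

$$\dot n_k=\sum_{j\ne k}\big(M_{jk}n_j-M_{jj}n_k\big).\tag{4}$$

By (3), $\|n\|_\infty$ cannot increase. We deduce that the moving part of the attractor has zero area, and then construct a Lyapunov function topologically.

With more rules, a weaker bound survives.

**Proposition 5.3.** Under Assumption 4.1, with the sum construction and any $K$, almost surely $\limsup_te_k(\theta_t)\le\sum_j\varepsilon_j$ for every $k$.

This bound lets a strict rule inherit the tolerance of the lax ones. Theorem 6.1 shows that this does happen, up to a constant factor. The max construction avoids it.

**Theorem 5.4 (Any number of rules).** Under Assumption 4.1, with the max construction and any $K$, almost surely $\operatorname{dist}(\theta_t,\Theta^*)\to0$. For Lebesgue-almost every $\varepsilon$, the set $\Theta^*$ is a single point.

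That point is found by a procedure resembling progressive filling in max–min fair allocation. Lower all thresholds together from $1$, and freeze each one when its rule reaches its target.

## 6 Counterexamples

Below, "a positive fraction of days" means a set of days of positive lower density.

### 6.1 Four Rules in Exogenous Conversations

**Design.** Let $1,\dots,K$ be distinguished labels, and consider the counterfactual-harm rules

$$R^k(y,H_{1:N},r)=\mathbf 1\{y\in H_r,\ k\in H_r\cap H_N\}.\tag{5}$$

Rule $k$ protects the truth while the human weighs it against a diagnosis $k$ that she ends up retaining.

A conversation *of type $(k,S)$*, where $k\in S\subseteq[K]$, has true label $y\notin[K]$ and two rounds, with $H_1=\{y\}\cup S$ and $H_2=\{k\}$. Thus $A_1=S$, $B_1=\{k\}$ and $A_2=\emptyset$. For $\varepsilon_4\in(0,1/100]$, use the following law and targets.

| $k$ | $S$ | Probability | $s_1$ uniform on | Target |
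|---|---|---|---|---|
| 1 | $\{1,2,3\}$ | $1/4$ | $[0,1]$ | $3/16$ |
| 2 | $\{1,2,4\}$ | $1/4$ | $[0,1]$ | $7/40$ |
| 3 | $\{1,3,4\}$ | $1/4$ | $[0,1]$ | $7/40$ |
| 4 | $\{1,4\}$ | $1/400+\varepsilon_4$ | $[0,\ 1/5+80\varepsilon_4]$ | $\varepsilon_4$ |

With the remaining probability, the human never proposes the truth. Unspecified scores are uniform on $[0,1]$. Assumption 4.1 holds.

**Theorem 6.1 (Four rules can oscillate).** In this environment, with the sum construction, $\Theta^*$ is a single point, and almost surely $\theta_t$ eventually stays a positive distance from it. Moreover, almost surely $e_4(\theta_t)>\varepsilon_4+1/3200$ on a positive fraction of days.

The excess does not shrink with $\varepsilon_4$, so the target can be exceeded by an arbitrary factor.

**Computational Difficulty.** The same rules realize every matrix allowed by (3) that has a positive diagonal.

**Proposition 6.2.** Let $K\ge2$, let $M$ satisfy (3) with positive diagonal, and let $b\in(0,\infty)^K$. There are targets and a two-round environment satisfying Assumption 4.1 for which the set $\Theta^*$ of the sum construction is a rescaling of

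$$\{\theta\ge0:\ M\theta\ge b,\ \theta\cdot(M\theta-b)=0\}.$$

Consequently, $\Theta^*$ can consist of exactly three points when $K=3$. When $K$ is part of the input, finding an exactly calibrated vector for an explicitly given law is PPAD-hard.

### 6.2 Two Rules and a Reactive Human

**Design.** Use the rules (1), with thresholds $(\tau,\lambda)$ and targets $\varepsilon,\delta\in(0,1/32]$. Exactly one rule is active for each label, so the two constructions coincide.

There are two rounds and two false labels $y',y''$. The human opens with $H_1=\{y'\}$. The first-round scores of $y'$ and $y''$ are $(2U-\frac12)^+$ and $U$, where $U$ is uniform on $[0,\frac34]$. Independently of $U$, she behaves in one of three ways:

- With probability $3/8$, she moves to $H_2=\{y\}$. She explains her reasoning unless $y'\in C_1$ and $y''\notin C_1$.
- With probability $3\delta/2$, she keeps $H_2=\{y'\}$. She explains unless $y'\in C_1$.
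- Otherwise, she keeps $\{y'\}$ and explains.

In words, she sometimes says less when the AI has agreed with her. The second-round score of the truth is $0$ after an explanation, and otherwise is independently uniform on $[\frac34,1]$. Nothing is carried between days, so the environment is stationary.

**Theorem 6.3.** In this environment, almost surely, the thresholds do not converge, and the probability of counterfactual harm exceeds $\varepsilon+1/32$ on a positive fraction of days.

Thus exogeneity cannot be dropped from Theorem 5.2, Proposition 5.3 or Theorem 5.4.

## 7 Discussion and Future Work

Three is the largest number of rules for which additive thresholds always settle in exogenous conversations, and the max construction removes this limit. Proposition 5.1 holds in both counterexamples, so running averages that meet their targets do not certify the protection of individual users.

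Our convergence results are asymptotic and give no rates. They also leave open which forms of human reaction to the sets are compatible with convergence.

# Appendix

## A Proofs

### A.1 Proof of Proposition 5.1

If $\theta_{t,k}\ge1$, every label for which rule $k$ is active is displayed, so $E_{t,k}=0$. Hence $\theta_t\in Q:=[0,2]^K$. Also $E_{t,k}-\varepsilon_k\le(\theta_{t+1,k}-\theta_{t,k})/\eta_t$. Since $1/\eta_t$ increases and $\theta_t\ge0$, summation by parts bounds the sum of the right sides by $\theta_{T+1,k}/\eta_T\le2/\eta_T$. ∎

### A.2 The Mean Dynamics

Write $f=e-\varepsilon$, and let $\mathbf i_k$ be the $k$th basis vector.

**Lemma A.1.** Under Assumption 4.1, the function (2) is Lipschitz on $\mathbb R^K$ and nonincreasing in every coordinate. For the sum construction, $M=-De$ satisfies (3) wherever it exists. For the max construction, $e_k(\theta)=e_k(\theta\vee\theta_k\mathbf 1)$.

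*Proof.* The events in (2) for $\theta$ and $\theta'$ differ only if some score lies in one of $2^K$ intervals of length at most $\|\theta-\theta'\|_1$. This gives the Lipschitz bound. Since $B_r\subseteq A_r$, the function $e_k$ depends only on the numbers $\theta(A)$ with $k\in A$, and is nonincreasing in each. For sums, none of these numbers decreases in the direction $\mathbf i_k-\mathbf i_j$, which gives (3). For maxima, none changes when $\theta$ is replaced by $\theta\vee\theta_k\mathbf 1$. ∎

Now consider any stationary environment with $e$ Lipschitz. A *trajectory* is a Lipschitz curve $x(u)$ in $Q$ such that, almost everywhere,

$$\dot x=f(x)+\ell,\qquad0\le\ell_k\le1,\qquad\ell_kx_k=0.$$

In particular, $f_k(x)\le\dot x_k\le f_k(x)^+$ almost everywhere. Reflection of paths at zero is Lipschitz in the uniform norm, and $f_k<0$ when $x_k\ge1$. Picard iteration therefore gives a continuous semiflow $\Phi_u$ on $Q$. Its set of equilibria is $\Theta^*$.

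The *attractor* $\mathcal A=\bigcap_u\Phi_u(Q)$ is the union of the *complete* trajectories, those defined for all $u\in\mathbb R$. We repeatedly use that complete trajectories are bounded in the past. Let $\Lambda$ be the set of limit points of $(\theta_t)$.

**Lemma A.2.** Almost surely, the following hold.

(a) $\Phi_u(\Lambda)=\Lambda$ for all $u\ge0$. Hence $\Lambda\subseteq\mathcal A$.

(b) Let $V:Q\to\mathbb R$ be continuous. Suppose that $V(\Phi_ux)>b$ whenever $u>0$, $x\in\Lambda$ and $V(x)\ge b$. Then $V>b$ on all of $\Lambda$, or $V<b$ on all of $\Lambda$.

(c) If every trajectory starting in $\Lambda$ enters a relatively open set $O\subseteq Q$, then $\theta_t\in O$ on a positive fraction of days.

*Proof.* Let $\bar\theta$ interpolate the iterates linearly, placing $\theta_t$ at time $\sum_{i<t}\eta_i$. The iterates are the reflection at zero of the partial sums of $\eta_t(E_t-\varepsilon)$. The martingale $\sum_t\eta_t(E_t-e(\theta_t))$ converges almost surely, because $\sum\eta_t^2<\infty$. Gronwall's inequality then gives, for every $T$,

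$$\sup_{0\le u\le T}|\bar\theta(v+u)-\Phi_u\bar\theta(v)|\to0\qquad(v\to\infty).\tag{6}$$

Part (a) follows by taking subsequential limits in (6); see also [16, Theorem 5.7].

For (b), compactness gives $\beta>0$ such that $V(\Phi_ux)\ge b+2\beta$ whenever $u\in[1,2]$, $\operatorname{dist}(x,\Lambda)\le\beta$ and $V(x)\ge b-\beta$. If $V\ge b$ somewhere on $\Lambda$, then $V(\bar\theta(v))\ge b-\beta$ at arbitrarily late times. Iterating (6) from such a time shows that eventually $V(\bar\theta)\ge b+\beta$.

For (c), compactness gives $T,\beta>0$ such that every trajectory starting near $\Lambda$ reaches distance $\beta$ from $Q\setminus O$ by time $T$. By (6) and the bounded speed of $\bar\theta$, every late window of length $T+1$ contains an interval of fixed length on which $\bar\theta\in O$. A window starting on day $t$ contains $O(t^\gamma)$ days, and their step sizes are asymptotically equal. The claim follows. ∎

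Write $x\ll y$ if $x_k<y_k$ for every $k$.

**Lemma A.3.** Under Assumption 4.1 with the sum construction, if $x,y\in\mathcal A$ and $x\ll y$, then $f=0$ on the box $[x,y]$.

*Proof.* Take complete trajectories through $x$ and $y$. For $x\ll z\ll y$, solve $\dot z=f(z)$ backward from $z$. While $x(u)\ll z(u)\ll y(u)$, the upper two curves are not reflected. Monotonicity of $f$ then gives $\dot x\ge\dot z\ge\dot y$. The gaps thus widen backward in time, so $z(u)\in Q$ for all $u\le0$.

The flow maps of $\dot z=f(z)$ are bi-Lipschitz. So for almost every $z$, the matrix $M(z(u))$ exists for almost every $u$. By Liouville's formula,

$$\int_{[x,y]}\exp\Big(\int_{-T}^0\operatorname{tr}M(z(u))\,du\Big)dz\le\operatorname{vol}(Q)\quad\text{for all }T.$$

Hence $\int_{-\infty}^0\operatorname{tr}M<\infty$ for almost every $z$. By (3), every entry of $M$ is then integrable on $(-\infty,0]$.

The velocity $v=\dot z$ solves $\dot v=-Mv$. It therefore has a limit at $-\infty$, which is nonzero unless $v(0)=0$. Boundedness of $z(u)$ forces $v(0)=0$. So $f=0$ almost everywhere on the box, and everywhere on it by continuity. ∎

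### A.3 Proof of Theorem 5.2

By adding rules that are never active, we may take $K=3$. Let $G=\mathcal A\setminus\Theta^*$. A preimage of a non-equilibrium is a non-equilibrium, so $G\subseteq\Phi_T(G)$ for all $T$.

**Step 1: $G$ lies on a Lipschitz surface.** Write points of $G$ as $w+a\mathbf 1$ with $w\perp\mathbf 1$. By Lemma A.3, no two are strictly ordered, so $|a-a'|\le\|w-w'\|_\infty$ for any two. Extend this Lipschitz function to the whole plane and clip its graph to $Q$. We obtain a Lipschitz map $\sigma:\mathbb R^2\to Q$ that takes a bounded Borel set bijectively onto $G$.

Let $\nu$ be the approximate unit normal of $G$ and $\mathcal H^2$ the Hausdorff measure. Define a finite measure on $G$ by

$$\mu(S)=\int_S\|\nu\|_\infty\,d\mathcal H^2.$$

If $g:\mathbb R^2\to\mathbb R^3$ is Lipschitz and $S\subseteq G\cap g(D)$, the area formula gives

$$\mu(S)\le\int_D\|\partial_1g\times\partial_2g\|_\infty,\tag{7}$$

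with equality when $g$ maps $D$ bijectively onto $S$.

**Step 2: The flow does not increase $\mu$.** We approximate the reflected flow by smooth ones. Let $\rho_h$ be a mollifier of radius $h$, where $h$ ranges over reciprocals of integers, and set

$$f^h_k(x)=(f_k*\rho_h)(x)+\big(\max\{-x_k,0\}/h\big)^2.$$

This field is $C^1$. The matrix $M=-Df^h$ satisfies (3), and its off-diagonal entries are at most the Lipschitz constant $L$ of $f$. Solutions $x^h$ starting in $Q$ satisfy $x^h_k\ge-h$ and $|\dot x^h_k|\le2$.

The added penalty $\ell^h_k$ is nonincreasing in $x_k$. Hence the flow maps $\Phi^h_T$ are Lipschitz on $Q$, uniformly in $h$. For a reflected trajectory $x$, we have $(x^h_k-x_k)(\ell^h_k-\ell_k)\le h$. Gronwall's inequality for $|x^h-x|^2$ gives $\Phi^h\to\Phi$ uniformly on $[0,T]\times Q$.

If $p$ and $q$ solve the variational equation $\dot p=-Mp$, then $n=p\times q$ solves $\dot n=(M^\top-\operatorname{tr}M)n$, which is (4). This linear system has nonnegative off-diagonal coefficients and nonpositive row sums. Let $m^h(u;x)$ be its solution along $\Phi^h_ux$, started from $\mathbf 1$. By comparison,

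$$0\le m^h\le\mathbf 1,\qquad|n_k(u)|\le\|n(0)\|_\infty\,m^h_k(u),$$

and $\|m^h(u)\|_\infty$ is nonincreasing. Put $J_T(x)=\limsup_{h\to0}\|m^h(T;x)\|_\infty\le1$.

The maps $\Phi^h_T\circ\sigma$ are uniformly Lipschitz and converge uniformly. By weak continuity of Jacobian minors, their $2\times2$ minors converge weak-* to those of $\Phi_T\circ\sigma$. Combining (7), weak lower semicontinuity of the norm and the reverse Fatou lemma gives

$$\mu(G\cap\Phi_TS)\le\int_SJ_T\,d\mu\le\mu(S)\qquad\text{for Borel }S\subseteq G.\tag{8}$$

Taking $S=G$ shows that $\mu$-almost every $x$ has $J_T(x)=1$ for all integers $T\ge1$.

**Step 3: A trajectory that loses no area comes to rest.** Fix such an $x$. By a diagonal choice, pass to a sequence $h\to0$ along which $\|m^h(u)\|_\infty\to1$ for every $u$. The deficit $d^h=\mathbf 1-m^h$ satisfies

$$\dot d^h_k+2Ld^h_k\ \ge\ \sum_{j\ne k}\big[(M_{jj}-M_{jk})m^h_k+M_{jk}d^h_j\big]\ \ge0.\tag{9}$$

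Thus $\exp(2Lu)\,d^h_k(u)$ is nondecreasing. By Helly's theorem, we may assume that $d^h\to d$ pointwise.

A coordinate of $d$ that becomes positive stays positive, and $\min_kd_k(u)=0$ for every $u$. Hence $P=\{k:d_k\equiv0\}$ is nonempty. Choose $u_0$ with $d_j(u_0)>0$ for all $j\notin P$, and fix an interval $I=[u_0,T]$.

On $I$, we have $d^h_k\to0$ uniformly for $k\in P$, while $d^h_j$ is eventually bounded away from zero for $j\notin P$. Integrating (9) for $k\in P$ gives

$$\int_I(M_{jj}-M_{jk})\to0\quad(k\in P,\ \text{all }j),\qquad\int_IM_{jj}\to0\quad(j\notin P).\tag{10}$$

The velocity $v^h=\dot x^h$ is bounded and solves $\dot v^h=-Mv^h$. For $j\notin P$, (3) and (10) show that the variation of $v^h_j$ on $I$ tends to zero. Since $T$ is arbitrary, the $j$th coordinate of $\Phi_ux$ is affine on $[u_0,\infty)$. Being bounded, it is constant. So $v^h_j\to0$ uniformly on $I$.

Let $w^h=\sum_{k\in P}v^h_k$ and $\alpha=\sum_{j\in P}M_{jj}$. By (10), up to errors that tend to zero in $L^1(I)$,

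$$\dot v^h_j=-M_{jj}w^h\quad(j\in P),\qquad\text{and hence}\qquad\dot w^h=-\alpha w^h.$$

It follows that $\int_I\alpha|w^h|\le|w^h(u_0)|+o(1)\le6+o(1)$. The coordinates of $v^h$ therefore have total variation at most $6+o(1)$ on $I$.

Let $h\to0$ and then $T\to\infty$. The velocity of $\Phi_ux$ has finite variation on $[u_0,\infty)$, so it converges, and its limit is zero by boundedness. Every limit point of this trajectory is thus an equilibrium, that is, $\operatorname{dist}(\Phi_ux,\Theta^*)\to0$.

**Step 4: $G$ has zero area.** Let $D\subseteq G$ be compact, and let $S_T=\{x\in G:\Phi_Tx\in D\}$. Then $\Phi_TS_T=D$, so $\mu(D)\le\mu(S_T)$ by (8). By Step 3 and dominated convergence, $\mu(S_T)\to0$. Hence $\mu(G)=0$, and so $\mathcal H^2(G)=0$.

**Step 5: A Lyapunov function.** Suppose that $x\in\Lambda\setminus\Theta^*$. For some $k$, either $f_k(x)>0$, or $f_k(x)<0$ and $x_k>0$. Set

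$$p(z)=\operatorname{sign}(f_k(x))\,(z_k-x_k),\qquad q(z)=|z-x|.$$

On a small ball $\{q\le2\rho_0\}$, the function $p$ increases along every trajectory at rate at least some $c>0$. In particular, the ball contains no equilibrium. Choose $u_1>0$ such that $q(\Phi_ux)\le\rho_0$ for $u\le u_1$.

By Step 4, the Lipschitz map $(p,q)$ sends the part of $\mathcal A$ in this ball to a compact null subset of $\mathbb R^2$. So some segment $[a,a']\times\{\rho\}$ in $(0,cu_1)\times(\rho_0,2\rho_0)$, with $a<a'$, misses the image. Equivalently, the ring

$$\Gamma=\{a\le p\le a',\ q=\rho\}$$

is disjoint from $\mathcal A$. By compactness, $\Phi_T(Q)\cap\Gamma=\emptyset$ for some $T$.

Define $\psi=(p-a)/(a'-a)\bmod1$ on $\{a\le p\le a',\ q<\rho\}$, and $\psi=0$ elsewhere. As a map into $\mathbb R/\mathbb Z$, it is continuous off $\Gamma$. Since $Q$ is convex, $\psi\circ\Phi_T$ lifts to a continuous function $V:Q\to\mathbb R$. Along any trajectory, $V$ is strictly increasing whenever its value is not an integer. By Lemma A.2(b), $V$ takes no value in $\frac12+\mathbb Z$ on $\Lambda$.

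However, the trajectory of $x$ passes through a point of $\Lambda$ at which $\psi=\frac12$. By Lemma A.2(a), this point equals $\Phi_Tz$ for some $z\in\Lambda$. Then $V(z)\in\frac12+\mathbb Z$, a contradiction. Hence $\Lambda\subseteq\Theta^*$. ∎

### A.4 Proof of Proposition 5.3

Suppose that a complete trajectory has $e_k(x(0))>\sum_j\varepsilon_j$. While $e_k(x(u))>\sum_j\varepsilon_j$, every set $A\ni k$ satisfies

$$\tfrac d{du}x(A)\ge e_k(x)-\textstyle\sum_j\varepsilon_j>0,$$

so $e_k(x(u))$ is nonincreasing. Hence $e_k(x(u))\ge e_k(x(0))$ for all $u\le0$. Then $\dot x_k$ is bounded below by a positive constant on $(-\infty,0]$, which is impossible. Now apply Lemma A.2(a). ∎

### A.5 Proof of Theorem 5.4

**Step 1: Every complete trajectory is constant.** Suppose that the set $J$ of nonconstant coordinates is nonempty, and let $m=\sup_u\max_{j\in J}x_j(u)>0$. Let $g_k(q)$ be the value of $f_k$ when the coordinates in $J$ equal $q$ and the others keep their constant values. This function is continuous and nonincreasing. By Lemma A.1, for $k\in J$,

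$$g_k\Big(\max_{j\in J}x_j(u)\Big)\le f_k(x(u))\le g_k(x_k(u)).\tag{11}$$

Take $k\in J$ with $\sup x_k=m$. If $g_k(m)<0$, then $x_k$ decreases at a uniform rate whenever it is near $m$, so it must have exceeded $m$ in the past. Hence $g_k(m)\ge0$, and $x_k$ is nondecreasing by (11). Since it is nonconstant, its limit at $-\infty$ is below $m$.

This holds for every such $k$. So there is $q\in(0,m)$ with $\max_{j\in J}x_j(u)\le q$ at all sufficiently early times. Boundedness in the past and the left inequality in (11) force $g_k(q)\le0$. The right inequality then prevents $x_k$ from rising above $q$, a contradiction. Thus $\Lambda\subseteq\mathcal A=\Theta^*$.

**Step 2: Uniqueness.** We assign values recursively to the entries of each list $F$ of distinct rules. For $k\notin F$, let $g^F_k(q)$ be $e_k$ evaluated at the assigned values on $F$ and at $q$ elsewhere. Put

$$q^F_k=\min\{q\ge0:g^F_k(q)\le\varepsilon_k\}.$$

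When $k$ is appended to $F$, it receives the value $q^F_k$.

Call $\varepsilon$ *generic* if, for all $F$ and $k\notin F$, the function $g^F_k$ takes the value $\varepsilon_k$ at most once, and $g^F_k(q^F_j)\ne\varepsilon_k$ for every other $j\notin F$. Given the other targets, each condition excludes countably many values of $\varepsilon_k$. By Fubini's theorem, almost every $\varepsilon$ is generic.

Let $\varepsilon$ be generic, and let $\theta\in\Theta^*$ agree with the assigned values on $F$. Let $\theta_k=m$ be its largest remaining coordinate. For $j\notin F$, we have $g^F_j(m)\le e_j(\theta)\le\varepsilon_j$, so $q^F_j\le m$. If $m>0$, Lemma A.1 gives $g^F_k(m)=e_k(\theta)=\varepsilon_k$. By genericity, $q^F_k=m$ and $k$ is the unique maximizer of $q^F_j$.

Thus, if all $q^F_j$ vanish, the remaining coordinates of $\theta$ are zero. Otherwise the next index and its value are determined. Induction from the empty list determines $\theta$. ∎

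### A.6 Proofs for Section 6

**Lemma A.4.** Consider a stationary environment with $e$ Lipschitz, and let $\theta^*\gg0$ be calibrated. Suppose that:

1. near $\theta^*$, $f$ is affine, and $Df$ has an eigenvalue of positive real part and none of zero real part;
2. near $\theta^*$, $E_t$ takes each value of some affinely spanning set with probability bounded below;
3. $\mathcal A$ meets the stable affine subspace through $\theta^*$ only at $\theta^*$.

Then almost surely $\theta^*\notin\Lambda$.

*Proof.* Choose a positive definite quadratic form $V$ in the unstable component of $x-\theta^*$ that increases strictly along the linear flow wherever it is positive. On $\mathcal A$, it vanishes only at $\theta^*$, so its small sublevel sets in $\mathcal A$ lie where the flow is linear. Lemma A.2(b) therefore applies to every small $b>0$. Hence $\theta^*\in\Lambda$ implies $\theta_t\to\theta^*$.

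We now use [17, Theorem 1]. It concerns recursions $\theta_{t+1}=\theta_t+\eta_t(f(\theta_t)+\xi_t)$ with $\eta_t\asymp t^{-\gamma}$ and $\gamma\in(1/2,1]$. It states that convergence to a linearly unstable zero of $f$ has probability zero, provided that near this zero $f$ is $C^2$, the $\xi_t$ are bounded martingale differences, and $\mathbb E[(w\cdot\xi_t)^+\mid\text{past}]$ is bounded away from zero over unit vectors $w$. Near $\theta^*$ our projection is eventually inactive, and conditions 1 and 2 supply these hypotheses. ∎

In both examples, $E_t$ takes the values $0,\mathbf i_1,\dots,\mathbf i_K$ with probabilities $1-\sum_ke_k,e_1,\dots,e_K$. So condition 2 holds.

#### Proof of Theorem 6.1

**Step 1: Reduction to three variables.** With $S_k$ the set in row $k$ of the table,

$$f_k=\tfrac14(1-\theta(S_k))^+-\varepsilon_k\quad(k\le3),\qquad f_4=\max\big\{\tfrac1{80}(\tfrac15-\theta_1-\theta_4),\,-\varepsilon_4\big\}.$$

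Each $f_k$ is negative once $20\theta_k$ exceeds the $k$th entry of $(5,6,6,4)$. So $20\theta\le(5,6,6,4)$ on $\mathcal A$, and there $\theta(S_k)<1$. Along trajectories in $\mathcal A$, $|\theta_2-\theta_3|$ decays at least exponentially, so it vanishes on $\mathcal A$.

Put $(X,Y,Z)=20(\theta_1,\theta_2,\theta_4)$ and

$$a=X+2Y-5,\qquad b=6-X-Y-Z,\qquad g=4-X-Z.$$

After rescaling time by a factor of four, the dynamics on $\mathcal A$ are

$$\dot X=-a,\qquad\dot Y=b,\qquad\dot Z=\max\{g/20,\,-80\varepsilon_4\},$$

reflected at zero.

**Step 2: The calibrated point is unique and is avoided.** An equilibrium satisfies $X=(5-2Y)^+$, $Y=(6-X-Z)^+$ and $Z=(4-X)^+$. Then $X+Z\le5$, so $Y\ge1$ and $X\le3$. Hence $X+Z=4$ and $(X,Y,Z)=(1,2,3)$. Call this point $\theta^*$.

The direction $\mathbf i_2-\mathbf i_3$ is stable. On $\{\theta_2=\theta_3\}$ the Jacobian is

$$-\begin{pmatrix}1&2&0\\1&1&1\\1/20&0&1/20\end{pmatrix},$$

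with characteristic polynomial $\zeta^3+2.05\zeta^2-0.9\zeta+0.05$. This is positive at $0$ and negative at $0.2$, so it has two positive roots and one negative root.

By Perron–Frobenius, the negative root has a strictly positive eigenvector. Any other point of $\mathcal A$ in the stable affine subspace would thus be strictly ordered with $\theta^*$. By Lemma A.3 it would be calibrated, contradicting uniqueness. Lemma A.4 gives $\theta^*\notin\Lambda$ almost surely.

**Step 3: $g$ keeps changing sign.** Fix a complete trajectory in $\Lambda$. If eventually $g\ge0$, or eventually $g\le0$, then $Z$ converges. So $\Lambda$ contains a complete trajectory with $Z$ constant.

If $Z>0$ on it, then $g=0$, so $X$ is constant and $Y=2$. This is an equilibrium, which Step 2 excludes. If $Z=0$, then $g\le0$, so $X\ge4$. But $X\le5$ and boundedness in the past give $Y\ge1$ and then $X\le3$, a contradiction.

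Hence there is a time $u_0$ with $g(u_0)=0$ and $g>0$ just afterwards. There $Z$ increases, so $X$ falls below $X(u_0)$. Therefore $X(u_0)>0$ and $a(u_0)\ge0$.

We claim that $b(u_0)>0$. Otherwise $f(x(u_0))\le0$. Let $m(u)=\max_kf_k(x(u))^+$. Since $\dot x_k\le f_k^+$ in the original time scale and $f$ is monotone and Lipschitz, $m(u)\le\text{const}\cdot\int_u^{u_0}m$ for $u\le u_0$. Gronwall's inequality gives $m=0$ there. So $x$ is nonincreasing on $(-\infty,u_0]$, and its limit at $-\infty$ is an equilibrium in $\Lambda$, which is impossible.

**Step 4: Such a sign change starts a burst.** Let $W=4a+6b-g$. Just after $u_0$, all of $a,b,g,W$ are positive. While they and $X$ are positive, there is no reflection, and

$$\dot a=-a+2b,\qquad\dot b=a-b-\tfrac g{20},\qquad\dot g=a-\tfrac g{20},\qquad\dot W=\tfrac W4+\tfrac b2.$$

Using $g\le4a+6b$, we get $\dot a\ge-a$, $\dot b\ge-1.3b$, $\dot g\ge-g/20$ and $\dot W\ge W/4$. So none of the four can vanish, and $W$ grows exponentially until $X$ reaches $0$. By boundedness, $X$ does reach $0$.

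At that time, $a>0$ gives $Y>5/2$, so $g=b+Y-2>1/2$. Thus $f_4=g/1600>1/3200$. Lemma A.2(c) completes the proof. ∎

#### Proof of Proposition 6.2

Rescale $M$ and $b$ so that $\operatorname{tr}M\le1$ and $b_k\le M_{kk}/K$. Use the rules (5). Choose $k$ with probability $M_{kk}$, and use type $(k,S)$ with $S=\{j:M_{kj}\ge UM_{kk}\}$. Here $U$ and the scores are independent and uniform on $[0,1]$. With the remaining probability, the human never proposes the truth.

Then $e_k(\theta)=M_{kk}\,\mathbb E(1-\theta(S))^+$, which equals $M_{kk}-(M\theta)_k$ when $\|\theta\|_1\le1$. Set $\varepsilon_k=M_{kk}-b_k$. Both calibrated vectors and points of the displayed set satisfy $\theta_k\le b_k/M_{kk}\le1/K$. So the two sets coincide.

For $M$ with rows $(1,1,1),(1,1,0),(1,0,1)$ and $b=(3,2,2)$, the solutions are exactly $(3,0,0)$, $(1,1,1)$ and $(0,2,2)$.

For hardness, take a symmetric bimatrix game with cost matrix $D\in[\frac12,1]^{n\times n}$. Finding a symmetric Nash equilibrium is PPAD-hard, by [18] and the standard symmetrization. Let

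$$M=\begin{pmatrix}I+D&I\\I&I\end{pmatrix},\qquad b=\begin{pmatrix}4\cdot\mathbf 1\\3\cdot\mathbf 1\end{pmatrix},$$

and let $(z,w)$ be a solution. If $z_i>0$, then $(Dz)_i=4-z_i-w_i\le1$, so $z_i\le2$. Hence every $w_i$ is positive and $z_i+w_i=3$. It follows that $Dz\ge\mathbf 1$, with equality on the support of $z$. So $z/\|z\|_1$ is a symmetric equilibrium. ∎

#### Proof of Theorem 6.3

**Step 1: The calibrated point is unique and is avoided.** With $\phi(x)=\min\{1,4(1-x)^+\}$,

$$e_{\rm CH}=\tfrac12\big(\tfrac\tau2+\tfrac14-\lambda\big)^+\phi(\tau),\qquad e_{\rm Comp}=\delta\big(\min\{\tau,1\}+\tfrac12\big)\phi(\lambda).$$

Both functions are Lipschitz. Consider a calibrated pair. If $\lambda\ge3/4$, then $e_{\rm CH}=0$, so $\tau=0$ and $e_{\rm Comp}<\delta$, a contradiction. If $\lambda=0$, then $\tau\le1/2$ and $e_{\rm CH}\ge1/8>\varepsilon$, again a contradiction. The remaining case gives $(\tau,\lambda)=(\frac12,\frac12-2\varepsilon)$.

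The Jacobian there has trace $1/4$ and determinant $\delta/2$, so both eigenvalues are unstable. By Lemma A.4, $\Lambda$ almost surely contains no equilibrium. In particular, the thresholds do not converge.

**Step 2: $\tau$ crosses $1/2$ upward.** Fix a trajectory in $\Lambda$. Its coordinate $\lambda$ cannot converge. Otherwise $\Lambda$ would contain a trajectory on a horizontal line, which would be monotone and tend to an equilibrium.

If eventually $\tau\le1/2$, then $\lambda$ is eventually nonincreasing and converges. If eventually $\tau\ge1/2$, then $\lambda$ is nondecreasing while $\lambda\le3/4$. So either it converges, or eventually $\lambda\ge3/4$ and $\dot\tau=-\varepsilon$ forever. All these cases are impossible. Hence at some time $0<\tau<1/2$ and $v:=e_{\rm CH}-\varepsilon>0$.

**Step 3: A burst follows.** Let $\xi=(\tau-\frac12)^+$ and $W=v-\xi/8$, so that initially $W>0$. While $v>0$ and $\tau\le3/4$, we have $\dot\tau=v$ and $\dot\lambda\le\delta\xi$. Since $\delta\le1/32$,

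$$\dot W\ge\frac v4-\frac{\delta\xi}2-\frac v8\ge\frac W8.$$

So $\dot\tau=v\ge W$ stays bounded away from zero until $\tau$ reaches $3/4$. At that time $v>\xi/8=1/32$. Lemma A.2(c) completes the proof. ∎
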